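# How Far the Auxiliary Head Helps: Plateau Bounds for Gradient Flow in Abstention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The abstention network RISAN trains a prediction head and a rejection head with the double sigmoid loss, and adds an auxiliary cross entropy head on the same body. We determine how much this head shortens the plateau on which every training example is rejected. We study gradient flow with linear heads on a bias-free ReLU body of depth $k$ and any width. The examples form oppositely labeled pairs at distance at most $2\mu$. Training starts from a rejecting network whose auxiliary head fits the sample with nearly minimal norm.

With input independent rejection, the plateau lasts for time $\exp(\Theta(\mu^{-2/(3k+1)}))$. Dropping the auxiliary head raises this to $\exp(\Omega(\mu^{-2/(k+1)}))$. With instance specific rejection, the plateau lasts $\exp(\Omega(\mu^{-1/(2k+1)}))$ even with the head. In a two-point example with a linear body of depth $k\ge2$, trained from scratch, the exponent $2/(3k+1)$ also governs the first accepted prediction. In that example uniform label noise of any fixed positive rate below the rejection cost raises the exponent to $2/(k+1)$, while freezing the auxiliary weights makes the time polynomial.

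## 1 Introduction

A classifier that may abstain always has a safe option, which is to reject every input. Training can reach this option long before it has learned to predict.

An abstaining classifier is a pair of functions $f$ and $\rho$. It rejects $x$ if $|f(x)|\le\rho(x)$ and otherwise outputs the sign of $f(x)$. An error costs $1$ and a rejection costs $d\in(0,1/2)$ (Chow, 1970).

**Surrogate Losses:** Shah and Manwani (2020) introduced the double sigmoid loss for this problem. Kalra, Shah and Manwani (2021) built RISAN on it and studied its calibration, excess risk and generalization. Mao et al. (2024) give consistency bounds for multiclass predictor-rejector losses. Such results describe networks of small risk. They do not bound the time needed to find one.

**Auxiliary Heads:** Extra supervised heads were used by Lee et al. (2015) and brought to abstention by Geifman and El-Yaniv (2019). RISAN uses one to help its body acquire features, and its authors report better accuracy with it. We know of no theorem that quantifies its effect on training.

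**Collapse of Gradient Methods:** Softmax policy gradient can be slow near a saturated policy (Mei et al., 2020) and can need exponential time in long-horizon problems (Li et al., 2023). Closest to us, Che et al. (2026) derive a collapse law under gradient flow for policies with an abstain action. Arora et al. (2026) show that the gradient vanishes as a policy saturates on a fallback. The mechanism there is that abstaining switches off the learning signal. An auxiliary loss is not switched off, and it keeps training the shared weights. A lower bound for RISAN therefore needs a further argument.

**Proposed Approach:** We extend the monotone margin argument of Lyu and Li (2020) to the joint objective. This objective has negative terms and a rejection bias of a different degree of homogeneity. Mixed degrees were studied for standard classification by Kunin et al. (2023). We also use the layer balance of Du et al. (2018). Our upper bound is the perceptron argument of Novikoff (1962), with the moving auxiliary head as the separator.

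**Key Contributions:**

1. For paired samples, input independent rejection and the starting conditions of Section 2, we find the exact exponent of the plateau time. It does not depend on the width. The auxiliary head gives a superpolynomial speed-up, but the time remains stretched exponential.
2. Under the same starting conditions, we prove a stretched exponential lower bound for instance specific rejection.
3. For a two-point example trained from scratch, we give matching bounds on the time to the first acceptance, with and without label noise. We also show that freezing the auxiliary weights removes the exponential cost there.

**Paper Organization:** Section 2 defines the model. Section 3 states the bounds and the example. Section 4 treats label noise, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 Double Sigmoid Loss with an Auxiliary Head

Let $\sigma(z)=1/(1+e^{z})$ and $\ell(z)=\ln(1+e^{-z})$. The double sigmoid loss, with slope parameter $1$, is
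$$L_{ds}(u,\rho)=2d\,\sigma(u-\rho)+2(1-d)\,\sigma(u+\rho),\qquad u=yf(x).$$
It tends to $2d$ as $\rho\to\infty$.

**Network.** The body is $h(x)=\psi(W_k\psi(\cdots\psi(W_1x)))$, where $k\ge1$ and each $\psi$ is the ReLU or the identity. The three heads are
$$f=\langle\mathbf a,h\rangle,\qquad \rho=b_0+\langle\mathbf b,h\rangle,\qquad g=\langle\mathbf c,h\rangle .$$
For input independent rejection, $\mathbf b$ is absent. RISAN passes $\rho$ through a ReLU, which has no effect here because $\rho>0$ at the times we study. Let $\Theta$ collect all weights except $b_0$, let $\|\Theta\|$ be its Euclidean norm, and put $n=k+1$.

**Training.** Write $\mathbb E$ for the sample mean. We run Clarke subgradient flow on the RISAN objective
$$\alpha\,\mathbb E L_{ds}(yf(x),\rho(x))+(1-\alpha)\,\mathbb E\,\ell(yg(x)),\qquad 0<\alpha\le1 .$$
The case $\alpha=1$ has no auxiliary head. Our results hold for every trajectory of the flow.

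**Paired Samples.** The sample has $m$ examples with $\|x_i\|\le1$. It splits into pairs $\{i,i'\}$ with $y_{i'}=-y_i$ and $\|x_i-x_{i'}\|\le2\mu$. Define
$$z_i=\rho(x_i)+y_if(x_i),\qquad z_i'=\rho(x_{i'})+y_if(x_{i'}),\qquad v_i=z_i-z_i' .$$
Fix $0<\kappa<\ln\frac{1-d}{d}$. The *plateau time* is
$$\tau=\inf\{t: v_i(t)>\kappa\text{ for some }i\}.$$
For input independent rejection, $v_i=y_i(f(x_i)-f(x_{i'}))$. So $\tau$ is the first time that $f$ orders some pair correctly by more than $\kappa$.

**Starting Conditions.** Let $A$ be the constant defined in the Appendix, which depends only on $d,\kappa,\alpha,m$. Let $\Gamma\ge1$ be any constant. We use the following conditions at time $0$.

- **(S1)** $\rho(x_i)-|f(x_i)|\ge A$ for all $i$, and $\|\mathbf a\|,\|\mathbf b\|,|b_0|\le\Gamma\ln(1/\mu)$.
- **(S2)** $y_ig(x_i)\ge A$ for all $i$.
- **(S3)** $\|\Theta\|^{n}\le\Gamma/\mu$.

Condition (S2) says that the auxiliary head has fitted the sample. It forces $\|\Theta\|^n\ge A/\mu$, so (S3) says that the norm is nearly minimal.

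The conditions are compatible. Take inputs $x_0\pm\mu\mathbf e$ with labels $\pm1$, where $\mathbf e\perp x_0$ is a unit vector. Let $W_1$ have rows $\pm B\mathbf e$, and let the later layers be $BI_2$. Put $\mathbf c=(B,-B)$, $B^n=A/\mu$, $\mathbf a=\mathbf b=0$ and $b_0=A$. Then all three hold for a suitable $\Gamma$.

Under (S1), together with (S2) if $\alpha<1$, **every training example is rejected and the double sigmoid risk exceeds $2d$ until time $\tau$** (Lemma 7). Lower bounds on $\tau$ therefore also bound the time to the first acceptance.

In Theorems 1–4 the sample is paired, $C$ depends only on $d,\kappa,\alpha,k,m,\Gamma$, and $\mu$ is below a threshold that depends on the same quantities.

## 3 Plateau Bounds for RISAN

### 3.1 Input Independent Rejection

We begin without the auxiliary head.

**Theorem 1.** *Let rejection be input independent, let $\alpha=1$, and assume (S1). Under (S3), $\ln\tau\ge\mu^{-2/(k+1)}/C$. If $\|\Theta(0)\|\le\Gamma$, then $\ln\tau\ge\mu^{-1}/C$.*

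The proof is in Appendix A.1. The next theorem is our main result.

**Theorem 2.** *Let rejection be input independent, let $0<\alpha<1$, and assume (S1)–(S3). Then*
$$\mu^{-2/(3k+1)}/C\ \le\ \ln\tau\ \le\ C\mu^{-2/(3k+1)} .$$

The proof is in Appendix A.2. A start allowed in Theorem 2 is also allowed in Theorem 1. From that start, dropping the auxiliary head raises $\ln\tau$ at least to the power $(3k+1)/(k+1)\ge2$, up to a constant factor. On the other hand, no width and no fixed $\alpha$ make the time polynomial.

The exponent has a simple origin. Cross entropy raises the auxiliary margin like $\ln t$, so the weights have norm about $(\ln t/\mu)^{1/n}$. The features of a pair then differ by about $r=(\mu\ln^kt)^{1/n}$. Because the rejection bias keeps growing, the prediction head receives a total gradient weight of only about $\ln t$. It separates a pair when $r^2\ln t$ reaches a constant.

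The features stay small because $\mathbf c$ absorbs part of the scale. This suggests holding $\mathbf c$ fixed. Fixed classifiers were proposed for other reasons by Hoffer et al. (2018).

**Theorem 3.** *Let rejection be input independent, let $0<\alpha<1$, and assume (S1) and (S2). If $\mathbf c$ is held fixed and $\|\mathbf c\|\le\Gamma$, then $\tau\le\mu^{-C}$.*

The proof is in Appendix A.3. Here (S2) already makes the features large. Section 3.3 gives an example in which training produces them.

### 3.2 Input Dependent Rejection

The plateau is also long when all three heads read the body.

**Theorem 4.** *Let $\rho=b_0+\langle\mathbf b,h\rangle$, let $0<\alpha<1$, and assume (S1)–(S3). Then $\ln\tau\ge\mu^{-1/(2k+1)}/C$.*

The proof is in Appendix A.4.

### 3.3 Example: Training from Scratch

Take the two inputs $x=\pm\mu$ with labels $\pm1$. The body is $h(x)=w_k\cdots w_1x$ with $k\ge2$, the heads are scalars $a$ and $c$, and $\rho$ is input independent. Start from
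$$w_1=\dots=w_k=c=\epsilon,\qquad a=0,\qquad \rho=1,$$
where $\mu,\epsilon\in(0,1]$. Let $T$ be the infimum of the times at which an input is accepted. We write $\asymp$ for equality up to constant factors, which here depend only on $d,\alpha,k$.

**Theorem 5.** *In this example, accepted inputs are classified correctly, and the following hold.*

*(a) If $\alpha=1$, then $\ln(e+T)\asymp1/(\mu\epsilon^{k-1})$.*

*(b) If $0<\alpha<1$, then $\ln(e+T)\le C\big(\mu^{-2/(3k+1)}+\ln(1/\epsilon)\big)$. For $\epsilon=1$ and small $\mu$, $\ln T\asymp\mu^{-2/(3k+1)}$.*

*(c) If $0<\alpha<1$, $\epsilon=1$ and $c$ is held fixed, then $\ln(e+T)\le C\ln(e/\mu)$.*

The proof is in Appendix A.5. The theorem separates two causes of slow training. If $\mu=1$ and the initial weights are small, the auxiliary head reduces the time from exponential to polynomial in $1/\epsilon$. If the margin is small, it only lowers the exponent.

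## 4 The Auxiliary Head Under Label Noise

Suppose that each label in the example is flipped with probability $\nu$, and that we train on the expected objective. We assume $\nu<d$, since rejection is optimal for the noisy labels otherwise. Constants may now also depend on $\nu$.

**Theorem 6.** *Let $0<\nu<d$. Parts (a) and (c) of Theorem 5 still hold. If $0<\alpha<1$, $\epsilon=1$, $c$ is trained and $\mu$ is small, then $\ln T\asymp\mu^{-2/(k+1)}$.*

The proof is in Appendix A.6. Under noise, cross entropy has a finite optimal margin and stops enlarging the features. For $\epsilon=1$ and $\mu\to0$, the orders of $\ln T$ in the example are as follows.

| Auxiliary head | Clean labels | Noise rate $0<\nu<d$ |
|---|---|---|
| absent | $\mu^{-1}$ | $\mu^{-1}$ |
| trained | $\mu^{-2/(3k+1)}$ | $\mu^{-2/(k+1)}$ |
| frozen | $O(\ln(1/\mu))$ | $O(\ln(1/\mu))$ |

## 5 Conclusion and Future Work

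In the setting above, the auxiliary head shortens the reject-all plateau by a superpolynomial factor. At fixed depth, a trained auxiliary head still leaves a stretched exponential time.

Several questions remain. For general ReLU bodies, our upper bounds concern the end of the plateau. We bound the first acceptance from above, and analyze the phase before the auxiliary head fits, only in the example. We do not know whether the exponent in Theorem 4 is tight. The experiments of Kalra et al. also use deeper heads, momentum, weight decay and batch normalization, which our theorems do not cover.

## A Appendix

Let $\phi=-\sigma'$. Both $\ln\sigma$ and $\ln\phi$ are $1$-Lipschitz. For $z\ge0$, $\phi$ is decreasing and
$$e^{-z}/2\le\sigma(z)\le e^{-z},\qquad e^{-z}/4\le\phi(z)\le e^{-z}.$$
Put $g_i=y_ig(x_i)$ and
$$F_i=2(1-d)\sigma(z_i)-2d\sigma(z_i'),\qquad P_i=2(1-d)\phi(z_i),\qquad Q_i=2d\phi(z_i').$$
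Regrouping terms within each pair gives $\mathbb EL_{ds}=2d+\mathbb EF_i$. Up to an additive constant, the objective is therefore
$$J=\alpha\,\mathbb EF_i+(1-\alpha)\,\mathbb E\ell(g_i).$$

Let $\eta=1-e^\kappa d/(1-d)\in(0,1)$. Let $\alpha_*=\alpha(1-\alpha)$ if $\alpha<1$, and $\alpha_*=1$ otherwise. Set
$$C_0=\ln\frac{2m}{\eta\alpha_*}+\kappa+\frac2\eta,\qquad A=C_0+2 .$$
We track the quantities
$$q=\ln\frac1J-C_0,\qquad s(t)=\alpha\int_0^t\mathbb EP_i,\qquad r=\mu\prod_j\|W_j\|_F,$$
$$M=\|\mathbf a\|^2+\|\mathbf b\|^2+b_0^2,\qquad N=\|\Theta\|^2/n+b_0^2 .$$
The body is $\prod_j\|W_j\|_F$-Lipschitz, so
$$|v_i|\le2r(\|\mathbf a\|+\|\mathbf b\|).\tag{1}$$

Differential identities below hold for almost every $t$. Along a subgradient trajectory of a locally Lipschitz function definable in an o-minimal structure, the function decreases at a rate equal to the squared speed (Davis et al., 2020). This applies to $J$ and gives
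$$-\dot J=\|\dot\Theta\|^2+\dot b_0^2.\tag{2}$$
Next, $J$ is unchanged if $W_j$ is multiplied by a positive number and $\mathbf a,\mathbf b,\mathbf c$ are divided by it. Differentiating gives a linear identity for the gradient, which passes to Clarke subgradients. When no weight is held fixed, it reads
$$\tfrac{d}{dt}\|W_j\|_F^2=\tfrac{d}{dt}\big(\|\mathbf a\|^2+\|\mathbf b\|^2+\|\mathbf c\|^2\big).\tag{3}$$
The heads follow ordinary gradients, so
$$\dot b_0=\alpha\mathbb E[P_i-Q_i],\qquad \tfrac12\dot M=\alpha\mathbb E[P_iz_i-Q_iz_i'],\qquad \langle\dot{\mathbf a},\mathbf c\rangle=\alpha\mathbb E[P_ig_i+Q_ig_{i'}].\tag{4}$$

The proofs use Lemmas 7–9, which are proved in A.7. The constants $C$ never depend on the auxiliary parameters $\delta$ and $K$.

### A.1 Proof of Theorem 1

Assume $\tau<\infty$. By (3), $\|W_j\|_F^2\le\|\Theta(0)\|^2+\|\mathbf a\|^2$.

Suppose (S3) holds. While $\|\mathbf a\|\le\delta\mu^{-1/n}$ with $\delta\le1$, we have $r\le C\mu^{1/n}$, and (1) gives $|v_i|\le C\delta$. Fix $\delta$ with $C\delta<\kappa$. Then $\|\mathbf a\|$ must rise from at most $\Gamma\ln(1/\mu)$ to $\delta\mu^{-1/n}$ before time $\tau$. By Lemma 7(iii), $\frac d{dt}\|\mathbf a\|\le2r\dot s$. Hence $s(\tau)\ge\delta\mu^{-2/n}/C$.

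Suppose instead that $\|\Theta(0)\|\le\Gamma$. While $\|\mathbf a\|\le2\Gamma$, we have $r\le C\mu$ and $|v_i|<\kappa$. The same argument gives $s(\tau)\ge1/(C\mu)$.

In both cases, Lemma 7(ii) gives $s(\tau)\le C\max\{\ln\tau,\ln(1/\mu)\}$, and the claims follow. ∎

### A.2 Proof of Theorem 2

**Lower bound.** Let $\Lambda=\delta\mu^{-2/(3k+1)}$ with $\delta\le1$. For small $\mu$ we have $\ln(1/\mu)\le\Lambda\le\mu^{-1/n}$. By (1), (S1) and (S3), $\tau>0$. Suppose that $\tau\le e^\Lambda$. On $[0,\tau]$, Lemmas 7(ii) and 8(ii) give
$$s\le C\Lambda,\qquad r\le\bar r:=C(\mu\Lambda^k)^{1/n}.$$
By Lemma 7(iii), $\|\mathbf a\|\le\Gamma\ln(1/\mu)+C\bar r\Lambda$. So (1) gives
$$|v_i|\le C\bar r\ln(1/\mu)+C\bar r^2\Lambda\le C\mu^{1/(3k+1)}\ln(1/\mu)+C\delta^{(3k+1)/n}.$$
This is less than $\kappa$ if first $\delta$ and then $\mu$ are small. That contradicts $\max_iv_i(\tau)=\kappa$.

**Upper bound.** Let $\Lambda=\mu^{-2/(3k+1)}$, $t_1=e^\Lambda$ and $t_2=e^{K\Lambda}$ with $K\ge2$. Suppose that $\tau>t_2$.

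*Step 1: $q$ and $s$ grow like $\ln t$.* By Lemma 8(i), $q/\sqrt N$ is nondecreasing, and
$$\frac d{dt}\frac1J=\frac{\dot q}{J}\ge\frac{q^2}{N}\ge\frac{q(0)^2}{N(0)}\ge\frac{\mu^{2/n}}C .$$
Hence $q(t)\ge\ln t-C\ln(1/\mu)$. Lemma 7 gives $q\le b_0+\kappa\le s+C\ln(1/\mu)$, and $s\le C\ln t$ for $t\ge t_1$. For small $\mu$, it follows that
$$\tfrac12\ln t\le q(t),\,s(t)\le C\ln t\qquad(t_1\le t\le t_2).\tag{5}$$

*Step 2: the auxiliary head separates the features.* Lemma 8(ii) gives $\sqrt{N(t_1)}\le C(\Lambda/\mu)^{1/n}$. By (5) and monotonicity, on $[t_1,t_2]$,
$$q/\sqrt N\ge(\mu\Lambda^k)^{1/n}/C=\Lambda^{-1/2}/C .$$
Put $\hat{\mathbf c}=\mathbf c/\sqrt N$, so that $\|\hat{\mathbf c}\|\le\sqrt n$. Since $g_i\ge q$, (4) gives
$$\langle\dot{\mathbf a},\hat{\mathbf c}\rangle\ge\Lambda^{-1/2}\dot s/C.\tag{6}$$

*Step 3: the separator moves little.* By (2) and Lemma 8(i),
$$\frac{\|\dot{\mathbf c}\|^2}{N}\le\frac{J\dot q}{N}\le\frac{\dot N}{2N}\cdot\frac{\dot q}q\le\Big(\frac{\dot q}q\Big)^2 .$$
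Therefore $\|\frac d{dt}\hat{\mathbf c}\|\le(1+\sqrt n)\dot q/q$. By (5), the path of $\hat{\mathbf c}$ on $[t_1,t_2]$ has length at most $C\ln(CK)$.

*Step 4: the perceptron comparison.* Lemma 7(iii) gives
$$\|\mathbf a\|^2\le\Gamma^2\ln^2(1/\mu)+2\kappa s\le CK\Lambda .$$
Integrate (6) by parts over $[t_1,t_2]$. By (5) and Step 3,
$$\Lambda^{-1/2}(K/2-C)\Lambda\le C\sqrt{K\Lambda}\,\ln(CK).$$
The factor $\sqrt\Lambda$ cancels, and the inequality fails for a large constant $K$. ∎

### A.3 Proof of Theorem 3

Let $t<\tau$. By (4) and Lemma 7(i), $\frac d{dt}\langle\mathbf a,\mathbf c\rangle\ge\dot s$. With Lemma 7(iii), this gives
$$s\le2\Gamma\sqrt{\Gamma^2\ln^2(1/\mu)+2\kappa s}.$$
So $s\le C\ln(1/\mu)$, and hence $b_0\le C\ln(1/\mu)$. Some $z_i$ lies in $[0,b_0+\kappa]$, so $\dot s\ge\alpha\phi(b_0+\kappa)/m\ge\mu^C$. The two bounds on $s$ give $t\le\mu^{-C}$ after enlarging $C$. ∎

### A.4 Proof of Theorem 4

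Let $\Lambda=\delta\mu^{-1/(2k+1)}$ with $\delta\le1$. As in A.2, $\tau>0$. Suppose that $\tau\le e^\Lambda$. On $[0,\tau]$, Lemmas 7(ii) and 8(ii) give $\sqrt M\le C\Lambda$ and $r\le C(\mu\Lambda^k)^{1/n}$. By (1),
$$|v_i|\le C(\mu\Lambda^{2k+1})^{1/n}=C\delta^{(2k+1)/n}.$$
For small $\delta$ this contradicts $\max_iv_i(\tau)=\kappa$. ∎

### A.5 Proof of Theorem 5

We set up the example for any noise rate $0\le\nu<d$, with new local notation. By symmetry, all $w_j$ equal a common value $w$. Put $h=\mu w^k$, $u=ah$, $g=ch$, and
$$P=2(1-d-\nu)\phi(\rho+u),\qquad Q=2(d-\nu)\phi(\rho-u),\qquad\lambda=\sigma(g)-\nu .$$
Define $s$ by $s(0)=0$ and $\dot s=\alpha(P+Q)$. The flow is
$$\dot a=h\dot s,\qquad \dot c=(1-\alpha)\lambda h,\qquad \dot w=\mu w^{k-1}\big(a\dot s+(1-\alpha)\lambda c\big),\qquad \dot\rho=\alpha(P-Q).$$
If $c$ is held fixed, its equation is omitted. Otherwise $w^2=a^2+c^2$.

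We have $\lambda>0$ exactly when $g<g^*=\ln\frac{1-\nu}\nu$, where $g^*=\infty$ if $\nu=0$. So $c$ and $w$ cannot decrease to zero, and $a\ge0$. Thus $u\ge0$, and accepted inputs are classified correctly.

**(a)** Here $c=\epsilon$ and $da/ds=\mu(\epsilon^2+a^2)^{k/2}$. While $a\le\delta\epsilon$, with $\delta$ a small constant, $u$ is below the constant $u_0$ of Lemma 9. Reaching $a=\delta\epsilon$ requires $s\ge\delta/(C\mu\epsilon^{k-1})$. Lemma 9(i) gives the lower bound.

Since $k\ge2$, at all times
$$s\le\int_0^\infty\frac{da}{\mu(\epsilon^2+a^2)^{k/2}}\le\bar s:=\frac C{\mu\epsilon^{k-1}} .$$
Also $\rho\le1+s$. By Lemma 9(ii), $\dot s\ge e^{-\bar s}/C$ before $T$. Hence $T\le C\bar se^{\bar s}$.

**(b)** Here $\nu=0$, so $a$, $c$ and $w$ are nondecreasing. Let $h_1=\mu^{1/(3k+1)}$. While $h\le h_1$,
$$c\le w\le(h_1/\mu)^{1/k},\qquad g\le g_1:=\mu^{-2/(3k+1)},\qquad\dot c\ge\mu\epsilon^ke^{-g_1}/C .$$
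So $h$ reaches $h_1$ at a time $t_1$ with $\ln(e+t_1)\le g_1+C\ln(e/(\mu\epsilon))$. Since $h_1^{-2}=g_1$, Lemma 9(ii) gives the upper bound.

For the lower bound let $\epsilon=1$, $\Lambda=\delta\mu^{-2/(3k+1)}\ge1$ and $\bar c=(2\Lambda/\mu)^{1/n}$. Consider the maximal initial part of $[0,e^\Lambda]$ on which $u\le u_0$ and $a\le\bar c$. Whenever $c\ge\bar c$, we have $g\ge\mu c^n\ge2\Lambda$, and so $\dot c\le ge^{-g}/c\le e^{-\Lambda}$. Hence $c\le\bar c+1$ and $h\le C(\mu\Lambda^k)^{1/n}$. Lemma 9(i) gives $s\le C\Lambda$. Therefore
$$u\le C(\mu^2\Lambda^{3k+1})^{1/n}=C\delta^{(3k+1)/n},\qquad a/\bar c\le C(\mu\Lambda^k)^{2/n}.$$
If first $\delta$ and then $\mu$ are small, both defining inequalities hold strictly. They therefore hold on all of $[0,e^\Lambda]$, and $T\ge e^\Lambda$.

**(c)** Here $g=h$. Let $h_1=\min\{1,g^*/2\}$. Whenever $h\le h_1$, we have $\dot w\ge\mu w^{k-1}/C$. So $h\ge h_1$ at all times after some $t_1\le C\mu^{-1-1/k}$. Lemma 9(ii) completes the proof. ∎

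### A.6 Proof of Theorem 6

The proofs of (a) and (c) above allow any $\nu<d$. Now let $c$ be trained, and put $c^*=(g^*/\mu)^{1/n}$. For small $\mu$ we have $c^*\ge2$.

If $c>c^*$, then $g\ge\mu c^n>g^*$ and $\dot c<0$. So $c\le c^*$ always. While $a\le\delta c^*$ with $\delta\le1$, it follows that $h\le C\mu^{1/n}$ and $u\le C\delta$. Fix $\delta$ so that $C\delta\le u_0$. Reaching $a=\delta c^*$ requires $s\ge\delta\mu^{-2/n}/C$, and Lemma 9(i) gives the lower bound.

For the upper bound let $\bar w=2^{-1/n}c^*$. Whenever $w\le\bar w$, we have $g\le\mu w^n\le g^*/2$. Then $w$ is increasing and $\dot c\ge\mu w^k/C$. Since $c\le w$, the weight $w$ reaches $\bar w$ by a time $t_1\le C\bar w/\mu$, and it never falls below $\bar w$ afterwards. Apply Lemma 9(ii) with $h_1=\mu\bar w^k\asymp\mu^{1/n}$. ∎

### A.7 Supporting Lemmas

Lemmas 7 and 8 use the notation from the start of the Appendix.

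**Lemma 7.** *Assume (S1), and also (S2) if $\alpha<1$. The vector $\mathbf c$ may be trained or fixed. The following hold for $t<\tau$.*

*(i) The function $q$ is nondecreasing and $q\ge1$. Every $z_i$, and every $g_i$ if $\alpha<1$, is at least $q+\kappa+2/\eta$. All examples are rejected. Moreover $F_i\ge\eta\sigma(z_i)$, $Q_i\le(1-\eta)P_i$ and $\eta\dot s\le\dot b_0\le\dot s$.*

*(ii) If $\Lambda\ge\ln(1/\mu)$ and $t\le e^\Lambda$, then $s+\sqrt M\le C\Lambda$.*

*(iii) For input independent rejection, $\min_iz_i\le b_0+\kappa$ and $\frac12\frac d{dt}\|\mathbf a\|^2\le\dot s\min\{\kappa,2r\|\mathbf a\|\}$.*

**Proof.** (i) Since $z_i'\ge z_i-\kappa$, we have $\sigma(z_i')\le e^\kappa\sigma(z_i)$. Thus $F_i\ge2(1-d)\eta\sigma(z_i)\ge\eta\sigma(z_i)$, and $J>0$. The starting conditions give $J(0)\le2e^{-A}$, so $q(0)\ge1$. By (2), $q$ is nondecreasing.

Every term of $J$ is nonnegative, so
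$$\sigma(z_i)\le\frac{mJ}{\eta\alpha_*}=\tfrac12e^{-(q+\kappa+2/\eta)}.$$
This gives the bound on $z_i$. The bound on $g_i$ follows in the same way from $\sigma\le\ell$.

In particular $z_i,z_i'>0$. These numbers include $\rho(x_j)\pm f(x_j)$ for every $j$, so all examples are rejected. Finally $\phi(z_i')\le e^\kappa\phi(z_i)$, which gives $Q_i\le(1-\eta)P_i$. The bounds on $\dot b_0$ follow from (4).

(ii) Considering $z_i\le\Lambda$ and $z_i>\Lambda$ separately gives $P_iz_i\le\Lambda P_i+2\Lambda e^{-\Lambda}$. Also $Q_iz_i'\ge0$. Integrating (4) yields
$$M\le3\Gamma^2\Lambda^2+2\Lambda s+4\Lambda .$$
On the other hand, $\sqrt M\ge b_0\ge\eta s-\Gamma\Lambda$. Together these give the claim.

(iii) Fix a pair. Here $v_i=v_{i'}=v$, and we can write
$$z_i=b_0+v/2+\xi,\qquad z_{i'}=b_0+v/2-\xi .$$
This proves the first claim. Let $\chi(z)=2(1-d)\phi(z)-2d\phi(z-v)$, so that $\chi(z_i)=P_i-Q_i$. The pair contributes $\alpha/m$ times
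$$\xi\big(\chi(z_i)-\chi(z_{i'})\big)+\tfrac v2\,(P_i+Q_i+P_{i'}+Q_{i'})$$
to $\frac12\frac d{dt}\|\mathbf a\|^2$.

We have $\phi'(z)=-\phi(z)\tanh(z/2)$. For $z\ge\kappa+2/\eta$, the comparison used in (i) gives
$$-\chi'(z)\ge2(1-d)\phi(z)\big(\tanh(z/2)-(1-\eta)\big)\ge0 .$$
So $\chi$ is nonincreasing between $z_i$ and $z_{i'}$, and the first term of the contribution is nonpositive. The second is at most $\max\{v,0\}(P_i+P_{i'})$. Sum over the pairs, and use $v\le\kappa$ and (1). ∎

**Lemma 8.** *Let $0<\alpha<1$, let all weights be trained, and assume (S1)–(S3). The following hold for $t<\tau$.*

*(i) $\dot N\ge2Jq$ and $\dot q/q\ge\dot N/(2N)$.*

*(ii) If $\ln(1/\mu)\le\Lambda\le\mu^{-1/n}$ and $t\le e^\Lambda$, then $N\le C(\Lambda/\mu)^{2/n}$. Consequently $r\le C(\mu\Lambda^k)^{1/n}$.*

**Proof.** (i) By (3), $\dot N=\frac d{dt}(M+\|\mathbf c\|^2)$. Hence
$$\tfrac12\dot N=\alpha\mathbb E[P_iz_i-Q_iz_i']+(1-\alpha)\mathbb E[\sigma(g_i)g_i].\tag{7}$$

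Write $P_iz_i-Q_iz_i'=(P_i-Q_i)z_i+Q_iv_i$. Since $\phi=\sigma-\sigma^2$, we have $P_i-Q_i\ge F_i-2\sigma(z_i)^2$. Also $2\sigma(z_i)z_i\le1$. If $v_i<0$, then $Q_i|v_i|\le e^{-z_i}|v_i|e^{-|v_i|}\le\sigma(z_i)$. With Lemma 7(i), these bounds give
$$P_iz_i-Q_iz_i'\ge F_iz_i-2\sigma(z_i)\ge F_i(z_i-2/\eta)\ge F_iq .$$
For the auxiliary term, $\sigma=1-e^{-\ell}\ge\ell-\ell^2/2$ and $\ell(g_i)g_i\le1$. So $\sigma(g_i)g_i\ge\ell(g_i)(g_i-1)\ge\ell(g_i)q$. This proves $\dot N\ge2Jq$.

By Cauchy–Schwarz and (2),
$$(\dot N/2)^2\le\big(\|\Theta\|^2/n^2+b_0^2\big)(-\dot J).$$
Since $\dot q=-\dot J/J$ and $\dot N/2\ge Jq$, we obtain
$$\frac{\dot q}q\ge\frac{\dot N/2}{\|\Theta\|^2/n^2+b_0^2}.\tag{8}$$
The denominator is at most $N$, which proves (i).

(ii) By Lemma 7(ii), $nb_0^2\le B:=C\mu^{-2/n}$ on this interval. The denominator in (8) is therefore at most $(N+B)/n$. Hence $q/(N+B)^{n/2}$ is nondecreasing. Since $q(0)\ge1$ and $N(0)\le C\mu^{-2/n}$, this gives
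$$N\le C(q/\mu)^{2/n}.$$
This proves the claim while $q\le2\Lambda$.

Once $q\ge2\Lambda$, (7) and $z_i,g_i\ge q$ give $\dot N\le4qe^{-q}\le4e^{-\Lambda}$. So $N$ increases by at most $4$ in the remaining time. Finally, $r\le\mu(nN)^{k/2}$. ∎

**Lemma 9.** *In the example, with the notation of A.5 and $0\le\nu<d$, there is a constant $u_0>0$ for which the following hold.*

*(i) If $u\le u_0$ on $[0,t]$, then $t\le T$ and $s(t)\le C\ln(e+t)$.*

*(ii) Before $T$, $\dot s\ge e^{-\rho}/C$. If $h\ge h_1>0$ at all times after $t_1$, then $\ln(e+T)\le C\big(\ln(e+t_1)+h_1^{-2}\big)$.*

**Proof.** Since $u\ge0$, we have $\dot\rho\le2e^{-\rho}$, and so $\rho(t)\le\ln(e+2t)$.

(i) We have $Q/P\le e^{2u}(d-\nu)/(1-d-\nu)$. Choose $u_0\le1$ so that the right side is less than $1$ at $u=u_0$. While $u\le u_0$, it follows that $\dot\rho\ge\dot s/C$. Hence $\rho\ge1\ge u$ and $s\le C\rho$.

(ii) Before $T$ we have $0\le u\le\rho$. Thus
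$$Q\ge\tfrac12(d-\nu)e^{u-\rho},\qquad P\le2e^{-u-\rho}.$$
This gives the bound on $\dot s$. It also gives a constant $u_1$ such that $Q\ge3P$ whenever $u\ge u_1$.

Assume $t_1<T$, and write $\Delta=s-s(t_1)$. On $[t_1,T)$ we have $u\ge h_1^2\Delta$. Always $\dot\rho\le\dot s$, and $\dot\rho\le-\dot s/2$ once $\Delta\ge u_1/h_1^2$. Therefore
$$\rho\le\rho^*:=\ln(e+2t_1)+u_1/h_1^2 .$$
Since $\rho\ge0$ before $T$, we also get $\Delta\le3\rho^*$. The bound $\dot s\ge e^{-\rho^*}/C$ now gives $T\le t_1+C\rho^*e^{\rho^*}$. ∎
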